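\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A $\log\log M$ law for the unraveling of nested sanctioning institutions under imitation without mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An institution that fines defectors is itself a public good. A second institution can fine those who do not fund it, a third can protect the second, and so on. If each institution deters the offense below it but cannot secure its own funding, the replicator equation predicts that the whole tower unravels from the top. We determine how far the unraveling goes in a well-mixed population of $M$ imitators without mutation. We assume nested strategies, fixed costs and fines, $n=M^{o(1)}$ levels, and an initial state in which the mean number of neglected levels and the ratios between consecutive frequencies are bounded. With probability tending to one, exactly $\min\{n,\log\log M/\log\lambda\}+O(1)$ levels are lost, where $\lambda>1$ is an explicit ratio of fine to cost. Thus, up to an additive constant, $\log\log M/\log\lambda$ institutions are necessary and sufficient for contributors to fixate. We also find the asymptotic distribution of the winning strategy, which sits on at most two values. The same law holds for the traveler's dilemma and for the finitely repeated prisoner's dilemma with threshold strategies, in these two cases also from uniform initial frequencies. In all three settings, imitation completes $n$ steps of backward induction only if the population is doubly exponential in $n$.
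\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Large communities often secure cooperation by paying an institution to fine those who do not contribute \cite{Ostrom,Sigmund}. This remedy recreates the problem, since each individual gains by leaving the upkeep of the institution to others. A second institution may fine these second-order free riders and a third may protect the second, but the last one is unprotected \cite{Hurwicz}. When its funding dries up the next one is exposed, and so on until only defectors remain. The usual escapes from this regress are sanctions that enforce their own provision \cite{Sigmund,BoydRicherson} and a conformist bias that holds the top level in place \cite{HenrichBoyd}.

Ishikawa and Fontanari \cite{IF} found a hint of a different escape. They studied one institution in the $N$-person prisoner's dilemma, with a quorum of funders and shared costs. When the fine for not funding the institution is small, the replicator equation lets cooperators displace punishers and then lets defectors displace cooperators. Yet in their simulations with $M$ individuals the cooperators fixated, provided that their initial frequency vanished as a power of $M$. The reason is that the institution can exterminate the defectors before it is abandoned. With one institution, the effect disappears as $M\to\infty$ if the initial frequencies are held fixed. We show that with a tower of institutions it is the typical outcome.

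The regress is an instance of backward induction, as are the finitely repeated prisoner's dilemma and the traveler's dilemma \cite{Basu}. The replicator equation eliminates iteratively strictly dominated strategies \cite{SamuelsonZhang}. It also leads to defection in the finitely repeated prisoner's dilemma \cite{Cressman}, although simulations show long cooperative transients \cite{Nachbar}. Cooperation in such games has been obtained from finite populations, weak selection or mutation \cite{Smead,RandNowak,Manapat,Lindgren,Ramirez}, and from rules other than imitation \cite{Sandholm}. We know of no earlier result on how many steps of backward induction a large population of imitators completes. The usual law of large numbers \cite{BenaimWeibull} does not give this number, because it does not resolve frequencies of order $1/M$.

We therefore ask three questions. First, how rare does a strategy become while it waits for its turn? Second, which strategy fixates, and hence how many institutions does a population of size $M$ need? Third, how large a population suffices to carry out iterated dominance in general? We answer the first two for a class of \emph{ladder games} that contains the tower, the traveler's dilemma, and the finitely repeated prisoner's dilemma with threshold strategies. Strategy $k\in\{0,\dots,n\}$ takes $k$ steps of backward induction. There is no mutation, and $n=M^{o(1)}$. Initially, consecutive frequencies have bounded ratios and the mean of $k$ is bounded. In the two dilemmas we also allow uniform initial frequencies.

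For an infinite population, we prove that in each of the three games strategy $k$ takes over at a time of order $\lambda^k$, with an explicit $\lambda>1$. Before that, its frequency sinks to $\exp(-\Theta(\lambda^k))$.

For a finite population, let $W$ be the strategy that fixates. Our main result, Theorem \ref{thm:main}, states that
\[
\PP(W<k)=\exp(-M/M_k)+o(1)
\]
uniformly in $k$, where $M_k$ is an explicit integral along the replicator orbit. It follows that, with probability tending to one,
\[
W=\min\Big\{n,\ \frac{\log\log M}{\log\lambda}\Big\}+O(1).
\]
So these games require a population that is doubly exponential in $n$ to reach their equilibrium. This order is the worst possible for strict dominance. A size doubly exponential in the number of rounds of elimination suffices whenever the dominance margins and their Lipschitz constants are fixed, and the bounds on the imitation rule and the inverse initial frequencies are at most exponential (Proposition \ref{prop:general}). The same method gives the exact scaling function for the observation in \cite{IF}. For the parameters used there, the threshold exponent is $3/34$, whereas the fitted value was $0.15$ (Proposition \ref{prop:three}).

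Three ingredients have precedents. Wu, Xu and Yao \cite{Wu} proved that dual averaging algorithms need exponentially many rounds in a certain dominance-solvable game, because each step must undo the payoff differences accumulated before it. Our deterministic slowdown has the same cause. Extinction in a deep trough is familiar from epidemics \cite{vanHerwaarden,Parsons}, where it is approximated using birth--death processes such as Kendall's \cite{Kendall}. Piecewise linear limits for the logarithms of population sizes are known for a fixed number of types \cite{CMT,CKS}. Here the number of successive invasions diverges with $M$, the exact rate $\lambda$ is needed from general initial states, and the outcome depends on a trough that may hold only a few individuals.

Section \ref{sec:model} defines the games and the dynamics. Section \ref{sec:rep} analyzes the replicator equation, and Section \ref{sec:stoc} proves the results for finite populations. Section \ref{sec:disc} discusses their scope. Uniform initial frequencies are treated in \ref{app}.

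\section{The model}\label{sec:model}

\subsection{A tower of institutions}

Individuals play in randomly formed groups of fixed size $N$. Fix a quorum $1\le K_m<N$ and put $\zeta=K_m/N$. There are $n\ge2$ duties. Duty $1$ is to contribute $c>0$ to a public good that benefits the other members of the group. For $2\le l\le n$, duty $l$ is to fund the institution that polices duty $l-1$. Each of these $n-1$ institutions works as in \cite{IF}.
\begin{enumerate}
\item[(a)] A funder with $K$ other funders in the group pays $\gamma\min\{1,K_m/(K+1)\}$.
\item[(b)] If at least $K_m$ of a player's co-players fund the institution, the player is fined $\beta$ for neglecting duty $l-1$. A player who performs duty $l-1$ but neglects duty $l$ is fined $\alpha\beta$.
\end{enumerate}
Strategies are nested: strategy $j\in\{0,\dots,n\}$ neglects the top $j$ duties and performs the others. Only strategy $n$ fails to contribute to the public good. For $n=2$, strategies $0,1,2$ are the punishers, cooperators and defectors of \cite{IF}. We work in the regime where that paper found noise-induced fixation,
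\begin{equation}\label{regime}
0\le\alpha\beta<\gamma\zeta<\beta-c .
\end{equation}

Let $x=(x_0,\dots,x_n)$ be the vector of frequencies, let $\pi_j(x)$ be the expected payoffs, and put $F_j=x_0+\dots+x_j$ and $F_{-1}=0$. For $K$ binomial with parameters $N-1$ and $v$, put
\[
H(v)=\PP(K\ge K_m),\qquad \Gamma(v)=\gamma\,\EE\min\{1,K_m/(K+1)\}.
\]
The function $\Gamma$ decreases from $\gamma$ to $\gamma\zeta$. The benefit from the public good does not depend on one's own strategy, so
\begin{equation}\label{tower}
\pi_{j+1}-\pi_j=
\begin{cases}
\Gamma(F_j)-\alpha\beta H(F_j)-(1-\alpha)\beta H(F_{j-1}), & j\le n-2,\\
c-(1-\alpha)\beta H(F_{j-1}), & j=n-1.
\end{cases}
\end{equation}

\subsection{Ladder games}

Each difference in (\ref{tower}) is a temptation minus a sanction, and this is all that we use. Fix $0<\delta\le1\le L$ and a strictly increasing $L$-Lipschitz function $H$ with $H(0)=0$ and $H(1)=1$. A \emph{ladder game} has strategies $0,\dots,n$, with $n\ge1$, and payoff differences
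\begin{equation}\label{ladder}
\varphi_j:=\pi_{j+1}-\pi_j=A_j(F_j,F_{j+1})-\beta_jH(F_{j-1}),\qquad 0\le j<n .
\end{equation}
Here $A_j$ is $L$-Lipschitz and, writing $a_j=A_j(1,1)$, we require for $0\le v\le w\le1$ that
\begin{equation}\label{ladder2}
\max\{a_jH(v),\,\delta w\}\le A_j(v,w)\le L,\qquad a_j+\delta\le\beta_j\le L .
\end{equation}
Put
\[
b_j=\beta_j-a_j,\qquad \lambda_j=\beta_j/a_j,\qquad \Lambda_k=\lambda_0\cdots\lambda_{k-1},\qquad\Lambda_0=1 .
\]
Then $|\varphi_j|\le L$ and $1+\delta/L\le\lambda_j\le L/\delta$. A ladder game is \emph{linear} if $\varphi_j=ax_j+a'x_{j+1}-bF_{j-1}$ with fixed $a,a',b>0$. In that case $H(v)=v$, $A_j(v,w)=av+a'(w-v)$ and $\beta_j=a+b$. Our three examples are the following.
\begin{enumerate}
\item[(a)] \emph{The tower.} Under (\ref{regime}) we have $A_j\ge a_j>0$ and $\beta_j=(1-\alpha)\beta>a_j$. For $j\le n-2$,
\[
\lambda_j=\lambda=\frac{(1-\alpha)\beta}{\gamma\zeta-\alpha\beta}.
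\]
\item[(b)] \emph{The $n$-round prisoner's dilemma}, with stage payoffs $\mathsf T>\mathsf R>\mathsf P>\mathsf S$. The threshold strategy $j$ defects in the last $j$ rounds and in all rounds after a defection by the opponent, and cooperates otherwise. The game is linear with $a=\mathsf T-\mathsf R$, $a'=\mathsf P-\mathsf S$ and $b=\mathsf R-\mathsf P$. Hence $\lambda=(\mathsf T-\mathsf P)/(\mathsf T-\mathsf R)$.
\item[(c)] \emph{The traveler's dilemma.} Strategy $j$ claims $j$ units less than the maximum. Both players receive the lower claim, and if the claims differ the higher claimant pays $\mathsf B>1$ to the other. The game is linear with $a=\mathsf B-1$, $a'=\mathsf B$ and $b=1$. Hence $\lambda=\mathsf B/(\mathsf B-1)$.
\end{enumerate}

\subsection{The imitation dynamics}

Let $X_j$ be the number of $j$-players in a population of size $M$, and let $x=X/M$. For $i\ne j$, some $i$-player switches to $j$ at total rate $X_iX_j\tilde q_{ij}(X)/M$. We assume that, for some $Q\ge1$, there are functions $q_{ij}$ on the simplex that are $Q$-Lipschitz in the $\ell^1$ norm $\|\cdot\|$ and satisfy
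\begin{equation}\label{rule}
q_{ij}-q_{ji}=\pi_j-\pi_i,\qquad 0\le q_{ij},\tilde q_{ij}\le Q,\qquad |\tilde q_{ij}(X)-q_{ij}(x)|\le Q/M .
\end{equation}
We write $W$ for the strategy that fixates, with $W=\infty$ if none does.

The rule used in \cite{IF} is proportional imitation \cite{Schlag}. There $\tilde q_{ij}=\EE(f_j-f_i)^+$, where $f_i$ and $f_j$ are the payoffs realized in two groups drawn without replacement. Drawing with replacement defines $q_{ij}$ and changes the law of the groups by $O(1/M)$ in total variation. So (\ref{rule}) holds in all three examples with $Q=O(n)$. The discrete-time process of \cite{IF} has the same jump chain as ours, and hence the same fixation probabilities.

The per capita recruitment rate and the growth rate of strategy $j$ are
\[
B_j(x)=\sum_{i\ne j}x_iq_{ij}(x),\qquad g_j(x)=\sum_ix_i(\pi_j-\pi_i)(x)\le B_j(x).
\]
Let $\xi$ solve the replicator equation $\dot\xi_j=\xi_jg_j(\xi)$ with $\xi(0)=X(0)/M$. All strategies are present initially. For ladder games we consider two kinds of initial state.
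\begin{enumerate}
\item[(I)] $|\log(\xi_{j+1}(0)/\xi_j(0))|\le L$ for all $j<n$, and $\sum_jj\,\xi_j(0)\le L$.
\item[(U)] The game is linear and $\max_j\xi_j(0)\le L\min_j\xi_j(0)$.
\end{enumerate}
An example of (I) is $\xi_j(0)\propto(j+1)^{-3}$, up to rounding.

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless stated otherwise they depend only on $\delta$, $L$ and $H$, as do the constants implicit in $O(\cdot)$ and $\asymp$. In particular, they do not depend on $n$.

\section{The replicator equation formulation}\label{sec:rep}

Throughout this section we consider a ladder game and assume (I). Put $\rho_j=\log(\xi_{j+1}/\xi_j)$, so that $\dot\rho_j=\varphi_j$.

\begin{lemma}\label{lem:rates}
For a state $x$ and a strategy $i$, let $G=\sum_j|j-i|x_j$. Then $|g_i|\le LG$. Moreover, $g_j\le-\delta+CG$ for $j<i$, and $g_j\le L+CG$ for $j>i$.
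\end{lemma}

\begin{proof}
The first bound follows from $|\pi_j-\pi_i|\le L|j-i|$. Let $\mathbf e_i$ be the state in which everyone plays $i$. Since $\sum_l|F_l(x)-F_l(\mathbf e_i)|=G$, we have $\sum_l|\varphi_l(x)-\varphi_l(\mathbf e_i)|\le CG$. As $g_j=\pi_j-\pi_i+g_i$, this gives $|g_j(x)-g_j(\mathbf e_i)|\le CG$. Finally, $\varphi_l(\mathbf e_i)$ is nonnegative for $l<i-1$, at least $\delta$ for $l=i-1$, at most $L$ for $l=i$, and negative for $l>i$.
\end{proof}

Given times $0=\tau_0\le\dots\le\tau_n<\tau_{n+1}=\infty$, we call $[\tau_k,\tau_{k+1})$ \emph{phase} $k$. We write $i(t)=k$ during phase $k$ and put
\[
G(t)=\sum_j|j-i(t)|\,\xi_j(t).
\]
Lemma \ref{lem:rates} controls a strategy after its phase:
\begin{equation}\label{old}
\xi_j(t)\le\xi_j(s)\exp\Big(-\delta(t-s)+C\int_s^tG\Big)\qquad(\tau_{j+1}\le s\le t).
\end{equation}

\subsection{Dynamics}

\begin{proposition}\label{prop:orbit}
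There are times $\tau_k$ as above and a number $\omega\asymp1$ such that, for $0\le k\le n$,
\begin{equation}\label{times}
\tau_k=\omega\Lambda_k+O(\sqrt{\Lambda_k}),\qquad\int_0^{\tau_{k+1}}G\le C\sqrt{\Lambda_k},
\end{equation}
\begin{equation}\label{ahead}
\rho_k(t)=-b_kt+O(1)\qquad(t\le\tau_k,\ k<n),
\end{equation}
\begin{equation}\label{reign}
-\log\xi_k(t)\le C\sqrt{\Lambda_k}\qquad(\tau_k\le t\le\tau_{k+1}).
\end{equation}
Furthermore, for $i<k$ and $\tau_i\le t\le\tau_{i+1}$,
\begin{equation}\label{depth}
-\log\xi_k(t)=a_i(\tau_{i+1}-t)+(b_{i+1}+\dots+b_{k-1})\,t+O(\sqrt{\Lambda_k}).
\end{equation}
\end{proposition}

In particular $\xi_n(t)\to1$, by (\ref{old}) and (\ref{times}). The difficulty in the proof is that the initial state need not be close to a vertex. We show that a phase shared by several strategies delays the unraveling, while an a priori bound limits the total delay. Hence some phase belongs almost entirely to one strategy, and this property passes to all later phases.

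\begin{proof}
\emph{Step 1: an upper bound.} Let $U_j(t)=\int_0^tF_j$. We claim that
\begin{equation}\label{occ}
U_j(\infty)\le C\Lambda_j\qquad(j<n).
\end{equation}
Put $\Omega_j(t)=\int_0^tH(F_j)$ and $Y=a_j\Omega_j-\beta_j\Omega_{j-1}$. By (\ref{ladder2}), $\rho_j\ge Y-L$. Since $\xi_j\le e^{-\rho_j}F_{j+1}$,
\[
\dot Y\le L^2e^{-\rho_j}F_{j+1}-\delta H(F_{j-1}),\qquad
\dot\rho_j\ge\delta F_{j+1}-LH(F_{j-1}).
\]
Therefore
\[
\frac{d}{dt}\Big(Y+\frac{L^2}{\delta}e^{-\rho_j}\Big)\le\Big(\frac{L^3}{\delta}e^{-\rho_j}-\delta\Big)H(F_{j-1}),
\]
which is nonpositive whenever $Y\ge L+\log(L^3/\delta^2)$. As $Y(0)=0$, it follows that $Y\le C$. Thus $\Omega_j(\infty)\le\lambda_j\Omega_{j-1}(\infty)+C$, and so $\Omega_j(\infty)\le C\Lambda_j$.

Now $\rho_j\ge\delta U_{j+1}-C\Lambda_j$, whence $\xi_j\le\dot U_{j+1}\min\{1,e^{C\Lambda_j-\delta U_{j+1}}\}$. Integration gives $\int_0^\infty\xi_j\le C\Lambda_j$, and summation gives (\ref{occ}).

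\emph{Step 2: the initial transient.} Fix $\eta\in(0,1/4)$ such that
\begin{equation}\label{eta}
\varphi_j\le-\delta/2\quad\text{whenever}\quad F_{j-1}\ge1-\eta .
\end{equation}
Let $\theta_j=\inf\{t:F_{j-1}(t)<1-\eta\}$, with $\theta_j=\infty$ for $j>n$. We claim that for each $s>0$ there is an index $J$, depending only on $s$ and the constants, with $\theta_J\ge s$.

For $m=\lceil2L/\eta\rceil$, condition (I) gives $1-F_{m-1}(0)\le\eta/2$. Before $\theta_m$ we have $\pi_j\le\pi_m\le\pi_l+Lm$ for $l<m\le j$, so $1-F_{m-1}$ grows at an exponential rate of at most $Lm$. Hence $\theta_m\ge s_1:=(\log2)/(Lm)$.

Suppose that $j\le n$ and $\theta_j\ge t\ge s_1$, and put $t'=(1+\delta/(4L))t$. On $[t,t']$ we have $\rho_l\le\rho_l(0)-\delta s_1/4$ for all $l\ge j$. For $j'>j$ this gives, on the same interval,
\[
1-F_{j'-1}\le\sum_{l\ge j'}\frac{\xi_l}{\xi_j}\le\frac{e^{-\delta s_1(j'-j)/4}}{\xi_j(0)} .
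\]
Condition (I) implies $\xi_j(0)\ge e^{-C(j+1)}$. So $\theta_{j'}\ge t'$ for some $j'$ bounded in terms of $j$. Iterating proves the claim.

\emph{Step 3: the phases.} Fix $s_0$ so large that $L+\sqrt t<\delta t/4$ and $\sum_{m\ge1}me^{-m\sqrt t}<\eta$ for $t\ge s_0$. Take $J$ from Step 2 with $\theta_J\ge s_0$. Set $\tau_k=0$ for $k\le\min\{J,n\}$, and
\[
\tau_{k+1}=\inf\{t\ge\max\{s_0,\tau_k\}:\rho_k(t)\ge-\sqrt t\}\qquad(J\le k<n).
\]
We show by induction that $F_k\ge1-\eta$ on $[0,\tau_{k+1}]$ for these $k$.

We know that $F_{k-1}\ge1-\eta$ up to the time $\max\{s_0,\tau_k\}$. By (\ref{eta}), $\rho_k(t)<-\sqrt t$ at that time. Afterwards, as long as $t\le\tau_{k+1}$ and $F_k$ has not dropped below $1-\eta$, we have $\rho_j(t)\le-\sqrt t$ for all $j\ge k$. This forces $1-F_k<\eta$, so the induction step follows by continuity.

The same argument shows that
\begin{equation}\label{tail}
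\sum_{j>i(t)}(j-i(t))\,\xi_j(t)\le Ce^{-\sqrt t}
\end{equation}
for $t\ge s_0$. The bound also holds for $t\le s_0$, because then $\xi_j(t)\le\xi_j(0)/\xi_J(0)$ for $j\ge J$. Since its right side is integrable, (\ref{ahead}) follows.

By (\ref{occ}), $\tau_{k+1}\le U_k(\infty)/(1-\eta)\le C\Lambda_k$. In particular $\tau_{k+1}$ is finite and $\rho_k(\tau_{k+1})=-\sqrt{\tau_{k+1}}$. For $J<k<n$ we also have
\[
-\sqrt{\tau_{k+1}}\le L-\delta\tau_k/2+L(\tau_{k+1}-\tau_k),
\]
which by the choice of $s_0$ gives $\tau_{k+1}\ge(1+\kappa)\tau_k$.

\emph{Step 4: the delays are summable.} For $J<k<n$ let $\Delta_k=\int_{\tau_k}^{\tau_{k+1}}H(F_{k-1})$. Integrating $\dot\rho_k=\varphi_k$ and using (\ref{tail}), we get
\begin{equation}\label{rec}
-\sqrt{\tau_{k+1}}=a_k\tau_{k+1}-\beta_k(\tau_k+\Delta_k)+O(1).
\end{equation}
Hence $\tau_{k+1}(1+C/\sqrt{\tau_{k+1}})\ge\lambda_k\tau_k(1+\Delta_k/\tau_k)$. The product of the factors $1+C/\sqrt{\tau_{k+1}}$ is bounded, since the $\tau_k$ grow geometrically. So for $J<k\le n$,
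\[
C\ge\frac{\tau_k}{\Lambda_k}\ge\kappa\prod_{J<l<k}\Big(1+\frac{\Delta_l}{\tau_l}\Big).
\]
We conclude that $\tau_k\asymp\Lambda_k$ for $J<k\le n$, and that $\sum_l\Delta_l/\Lambda_l\le C$.

\emph{Step 5: one good phase.} Let $G_k$ be the integral of $G$ over phase $k$. In that phase $G\le\sum_{j<k}F_j+Ce^{-\sqrt t}$, by (\ref{tail}). Take an integer $d\ge1$ and $u\in(0,1)$. For $j<k-d$ use (\ref{occ}), and for the other $j<k$ use $F_j\le u+H(F_{k-1})/H(u)$. For $J<k<n$ this gives
\[
\frac{G_k}{\Lambda_k}\le\frac C{\Lambda_k}+C(1+\kappa)^{-d}+Cdu+\frac d{H(u)}\,\frac{\Delta_k}{\Lambda_k}.
\]
Given $\varepsilon>0$ and $k_1$, choose first $d$ large and then $u$ small. By Step 4 there is a $k_2$, independent of $n$, such that if $n>k_2$ then some $k\in[k_1,k_2]$ has $G_k\le\varepsilon\Lambda_k$.

\emph{Step 6: all later phases are good.} We show that, for a small constant $\varepsilon$ and all $k\le n$ above a large constant,
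\begin{equation}\label{prop}
G_{k-1}\le\varepsilon\Lambda_{k-1}\quad\Longrightarrow\quad G_k\le C\sqrt{\Lambda_k}<\varepsilon\Lambda_k .
\end{equation}
Consider the times $t$ in phase $k$ with $\int_{\tau_k}^tG\le\varepsilon\Lambda_k$. Since $\tau_k-\tau_{k-1}\ge\kappa\Lambda_k$, inequality (\ref{old}) with $s=\tau_{k-1}$ gives, for small $\varepsilon$,
\[
F_{k-2}(t)\le e^{-\kappa\Lambda_k-\delta(t-\tau_k)} .
\]
Then $\dot\rho_{k-1}\ge\delta F_k-L^2F_{k-2}\ge\delta/2$, and so
\[
\xi_{k-1}(t)\le\min\{1,e^{\sqrt{\tau_k}-\delta(t-\tau_k)/2}\}.
\]
As $G\le\xi_{k-1}+kF_{k-2}+Ce^{-\sqrt t}$, we obtain $\int_{\tau_k}^tG\le C\sqrt{\Lambda_k}$. For large $k$ the integral therefore never reaches $\varepsilon\Lambda_k$. This proves (\ref{prop}), including the case $k=n$.

\emph{Step 7: conclusion.} Steps 5 and 6 give $G_k\le C\sqrt{\Lambda_k}$ for all $k$ above a constant. For the remaining $k$ we have $G_k\le C$, by (\ref{occ}) and (\ref{tail}). Summation gives the second part of (\ref{times}).

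Since $\Delta_k\le LG_k$, equation (\ref{rec}) now reads $\tau_{k+1}/\Lambda_{k+1}-\tau_k/\Lambda_k=O(\Lambda_k^{-1/2})$. This gives the first part of (\ref{times}), with $\omega=\tau_n/\Lambda_n$ if $n>J$ and $\omega=1$ otherwise.

For $k\le J$ we have $-\log\xi_k(0)\le C$. During phase $k$, $\log\xi_k$ changes by at most $LG_k$. Also $\xi_{k+1}=\xi_ke^{-\sqrt{\tau_{k+1}}}$ at time $\tau_{k+1}$ for $k\ge J$. Summing these changes proves (\ref{reign}).

In phase $i<n$ we have $\varphi_i=a_i+O(G)$. Integrating backward from $\tau_{i+1}$ gives $\rho_i(t)=-a_i(\tau_{i+1}-t)+O(\sqrt{\Lambda_i})$. Insert this, (\ref{ahead}) and (\ref{reign}) into $\log\xi_k=\log\xi_i+\rho_i+\dots+\rho_{k-1}$ to get (\ref{depth}).
\end{proof}

\subsection{Critical population sizes}

For $1\le k\le n$, let $t_k$ be the last time at which $F_{k-1}\ge1/2$, or $0$ if there is none. Define
\begin{equation}\label{Mk}
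I_k(T)=\frac1{\xi_k(T)}+\int_0^T\frac{B_k(\xi(t))}{\xi_k(t)}\,dt,\qquad M_k=I_k(t_k),
\end{equation}
and
\begin{equation}\label{Dk}
D_k=\omega\max_{0\le i<k}\,(b_i+\dots+b_{k-1})\Lambda_i .
\end{equation}
Since $(k-i)\Lambda_i\le C\sqrt{\Lambda_i\Lambda_k}$, we have $D_k\asymp\Lambda_k$, and a maximizing index $i$ satisfies $\Lambda_i\ge\kappa\Lambda_k$. Using the same index for $k+1$ gives
\begin{equation}\label{gap}
D_{k+1}\ge(1+\kappa)D_k .
\end{equation}

\begin{lemma}\label{lem:Mk}
If $i$ attains the maximum in (\ref{Dk}), then $-\log\xi_k(\tau_i)=D_k+O(\sqrt{\Lambda_k})$. Moreover, $0\le t_k-\tau_k\le C\sqrt{\Lambda_k}$, the bound (\ref{reign}) holds on $[\tau_k,t_k]$, and
\[
D_k-C\sqrt{\Lambda_k}\le\log M_k\le D_k+C\sqrt{\Lambda_k}+\log Q .
\]
\end{lemma}

\begin{proof}
By (\ref{times}) and the identity $a_i(\lambda_i-1)=b_i$, the right side of (\ref{depth}) at $t=\tau_i$ equals $\omega(b_i+\dots+b_{k-1})\Lambda_i+O(\sqrt{\Lambda_k})$. This proves the first claim. Since (\ref{depth}) is affine in each phase up to the error term, it also shows that $\max_{t\le\tau_k}(-\log\xi_k(t))=D_k+O(\sqrt{\Lambda_k})$.

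Step 3 gives $t_k\ge\tau_k$. By (\ref{times}), $\int_0^tG\le C\sqrt{1+t}$ for all $t$, so (\ref{old}) gives $t_k-\tau_k\le C\sqrt{\Lambda_k}$. On $[\tau_k,t_k]$ we therefore have $k\le i(t)\le k+C$ and $|g_k|\le C(1+G)$. This extends (\ref{reign}) to that interval.

Finally, $g_k\le B_k$ and $0\le B_k\le Q$ imply
\[
\max_{t\le t_k}\frac1{\xi_k(t)}\le M_k\le(1+Qt_k)\max_{t\le t_k}\frac1{\xi_k(t)} .\qedhere
\]
\end{proof}

\section{Finite population dynamics}\label{sec:stoc}

We now let $M\to\infty$. The game, the imitation rule and the initial state may all depend on $M$, while $\delta$, $L$ and $H$ stay fixed. An event holds \emph{with high probability} if its probability tends to one.

\begin{theorem}\label{thm:main}
Consider ladder games and imitation rules (\ref{rule}) with $n=M^{o(1)}$ and $Q=M^{o(1)}$, and initial states that satisfy (I) or (U). Then
\begin{equation}\label{law}
\max_{1\le k\le n}\big|\PP(W<k)-e^{-M/M_k}\big|\longrightarrow0 .
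\end{equation}
Here $M_k$ is given by (\ref{Mk}), and $\log M_k=D_k+O(\sqrt{\Lambda_k}+\log(nQ))$, where $D_k$ is given by (\ref{Dk}) with some $\omega\asymp1$. With high probability, $W$ is one of two consecutive deterministic values and
\[
\Lambda_W\asymp\min\{\Lambda_n,\log M\}.
\]
If $\Lambda_n\le\kappa\log M$, then $W=n$ with high probability.
\end{theorem}

In our three examples $\Lambda_k\asymp\lambda^k$, which gives the following.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:main}, in each of the examples (a)--(c), with high probability
\[
\Big|W-\min\Big\{n,\frac{\log\log M}{\log\lambda}\Big\}\Big|\le C .
\]
In particular, consider the tower under (\ref{regime}) and (I). If $n\ge\log\log M/\log\lambda+C$, a strategy that contributes to the public good fixates with high probability. If $n\le\log\log M/\log\lambda-C$, the defectors fixate with high probability.
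\end{corollary}

\subsection{Following the orbit down to extinction}

The next lemma holds for arbitrary games. Let $\ell_{ij}\le2Q$ be the Lipschitz constant of $\pi_j-\pi_i$, and put
\[
\mathcal G(t)=\min_i\sum_j\ell_{ij}\,\xi_j(t).
\]
For ladder games $\mathcal G\le CG$. The point of the lemma is that errors are amplified only while the population is mixed, however long it stays near the vertices.

\begin{lemma}\label{lem:track}
Assume (\ref{rule}). Let $n$, $Q$ and $T\ge1$ be $M^{o(1)}$, and suppose that $\int_0^T\mathcal G=o(\log M)$. Suppose also that, for a fixed $\varepsilon\in(0,1)$, all $j$ and all $s\le t\le T$,
\begin{equation}\label{noreturn}
\xi_j(s)\le M^{-1+\varepsilon}\quad\Longrightarrow\quad\xi_j(t)\le M^{-\varepsilon}.
\end{equation}
\begin{enumerate}
\item[(i)] Uniformly over sets $\mathcal A$ of strategies, $t\le T$ and $y>0$,
\[
\PP\Big(\sum_{j\in\mathcal A}X_j(t)\ge y\Big)\le\frac{2M}y\sum_{j\in\mathcal A}\xi_j(t)+o(1).
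\]
\item[(ii)] If $X_k(0)\to\infty$ and $\xi_k(T)\ge M^{-1/4}$, then
\[
\PP(X_k(T)=0)=e^{-M/I_k(T)}+o(1),\qquad\PP(0<X_k(T)<\sqrt M)\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The exact rates are $\tilde B_j=\sum_{i\ne j}x_i\tilde q_{ij}$ and $\tilde g_j=\sum_{i\ne j}x_i(\tilde q_{ij}-\tilde q_{ji})$. Put
\[
E(t)=\int_0^t\Big(\|x(s)-\xi(s)\|+\frac1M\Big)ds,\qquad\sigma=T\wedge\inf\{t:E(t)\ge M^{-\varepsilon/4}\}.
\]
By (\ref{rule}),
\begin{equation}\label{rateerr}
|\tilde g_j(X)-g_j(\xi)|+|\tilde B_j(X)-B_j(\xi)|\le5Q\dot E .
\end{equation}
Define
\[
v_j(t)=\xi_j(0)\exp\int_0^t\tilde g_j(X(s))\,ds,\qquad Z_j=\frac{x_j}{v_j},\qquad u_j=\log\frac{v_j}{\xi_j}.
\]
Then $Z_j$ is a nonnegative martingale with mean one. Its predictable quadratic variation grows at rate at most $2QZ_j/(Mv_j)$. By (\ref{rateerr}), $1/2\le v_j/\xi_j\le2$ up to time $\sigma$, for large $M$.

We first show that $\sigma=T$ with high probability. Let $R=\sum_j|x_j-v_j|$ and fix $t\le T$. If $\xi_j(t)\le M^{-\varepsilon}$, then $\EE[|x_j(t)-v_j(t)|;t\le\sigma]\le4M^{-\varepsilon}$. Otherwise (\ref{noreturn}) gives $\xi_j>M^{-1+\varepsilon}$ on $[0,t]$, so $\EE(Z_j(t\wedge\sigma)-1)^2\le4QTM^{-\varepsilon}$. Together these bounds give
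\begin{equation}\label{R}
\EE\int_0^\sigma R\le M^{-\varepsilon/2+o(1)} .
\end{equation}

Since $g_j-g_i=\pi_j-\pi_i$, we have $|u_j-u_i|\le\ell_{ij}E+4QT/M$. For $t\le\sigma$, choose $i$ attaining the minimum in $\mathcal G(t)$. Then
\[
\|x-e^{u_i}\xi\|\le R+2\sum_j\xi_j|u_j-u_i|\le R+2\mathcal GE+8QT/M .
\]
Both $x$ and $\xi$ sum to one, so $|1-e^{u_i}|\le\|x-e^{u_i}\xi\|$. Hence $\|x-\xi\|\le2\|x-e^{u_i}\xi\|$, and
\[
\dot E\le4\mathcal GE+2R+17QT/M .
\]
By Gronwall's inequality and (\ref{R}), $\EE E(\sigma)\le M^{-\varepsilon/2+o(1)}$. Markov's inequality now gives $\PP(\sigma<T)\to0$. Part (i) follows, because $\EE[X_j(t);\sigma=T]\le2M\xi_j(t)$.

For (ii) we use the generating function of Kendall's birth--death process \cite{Kendall} as a test function. Drop the index $k$. For $\theta\in(0,1]$ define $p$ by
\[
\frac1{p(t)}=\xi(t)\Big(\frac1{\theta\xi(T)}+\int_t^T\frac B\xi\Big),
\]
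where $B$, and $g$ below, are evaluated along the orbit. Then $p(T)=\theta$ and $\dot p=-gp+Bp^2$. Also $0<p\le1$, since $B\ge g$. The process $(1-p)^X$ has drift
\[
Xp(1-p)^{X-1}\big[(g-\tilde g)+(\tilde B-B)p\big].
\]
The factor $Xp(1-p)^{X-1}$ is a binomial probability, so it is at most one. By (\ref{rateerr}), the total drift up to $\sigma$ is at most $5QM^{-\varepsilon/4}$ in absolute value. Using $\PP(\sigma<T)\to0$ and $|(1-p)^X-e^{-pX}|\le1/X$, we obtain
\[
\EE(1-\theta)^{X(T)}=\exp\Big(-\frac M{I(T)+(\theta^{-1}-1)/\xi(T)}\Big)+o(1),
\]
uniformly in $\theta$. The choice $\theta=1$ gives the first claim.

The choice $\theta=M^{-1/2}$ changes the denominator by at most $M^{3/4}$, and the map $I\mapsto e^{-M/I}$ is $(1/M)$-Lipschitz. Hence $\EE[(1-M^{-1/2})^{X(T)};X(T)>0]\to0$, which gives the second claim.
\end{proof}

\subsection{The last contest}

\begin{lemma}\label{lem:last}
Consider a ladder game with $n,Q=M^{o(1)}$, and fix $\varepsilon>0$. Start from a state in which all strategies above $m$ are absent, $X_m\ge\sqrt M$, and $\sum_{j\le m-2}x_j\le M^{-\varepsilon}$. Then $\PP(W=m)\to1$, uniformly over such states.
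\end{lemma}

\begin{proof}
We may assume $m\ge1$. Stop the process when $F_{m-2}\ge M^{-\varepsilon/2}$. Until then $\varphi_l\ge\delta F_{l+1}-L^2M^{-\varepsilon/2}$ for $l<m$. Hence $\pi_m-\pi_j\ge\delta-o(1)$ for $j<m$, and $\pi_{m-1}-\pi_j\ge\delta x_{m-1}-o(1)$ for $j<m-1$.

For $j\le m-2$ it follows that $\tilde g_j\le-\delta(x_m+x_{m-1}^2)+o(1)<0$. So the stopped $F_{m-2}$ is a supermartingale, and stopping has probability at most $M^{-\varepsilon/2}$.

Before stopping we also have $\tilde q_{mj}\le\tilde q_{jm}-\delta/2\le\theta\tilde q_{jm}$ for $j<m$, where $\theta=1-\delta/(2Q)$. So the stopped $\theta^{X_m}$ is a supermartingale, and $X_m$ hits zero first with probability at most $\theta^{\sqrt M}\to0$.

Finally, $X_m$ increases at a positive rate in every unstopped state with $0<X_m<M$. The finite chain must therefore stop or reach $X_m\in\{0,M\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

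Assume (I). Case (U) is reduced to this argument in \ref{app}. The estimate of $\log M_k$ is Lemma \ref{lem:Mk}. Let $\varepsilon\le1/(8L)$ be a small constant. The constants $\kappa$ and $C$ below do not depend on $\varepsilon$. By passing to subsequences, we may treat two cases separately.

\emph{Case 1: $D_n\ge(1-2\varepsilon)\log M$.} Let $k$ be the smallest index with $D_k\ge(1-2\varepsilon)\log M$. Then $\Lambda_k\asymp\log M$, so every error $O(\sqrt{\Lambda_k})$ is $o(\log M)$. Put
\[
T=\tau_k-\varepsilon\log M .
\]
For small $\varepsilon$ we have $T-\tau_{k-1}\ge\kappa\log M$. By (\ref{times}), $\int_0^T\mathcal G=o(\log M)$. We check (\ref{noreturn}) with $\delta\varepsilon/2$ in place of $\varepsilon$.
\begin{itemize}
\item Let $j<k$. Lemma \ref{lem:Mk} and (\ref{reign}) give $\xi_j\ge M^{-1+2\varepsilon-o(1)}$ up to time $\tau_{j+1}$. For $\tau_{j+1}\le s\le t\le T$, inequality (\ref{old}) gives $\xi_j(t)\le M^{o(1)}\xi_j(s)$.
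\item Let $j\ge k$ and $s\le t\le\varepsilon\log M$. Lemma \ref{lem:rates} gives $\xi_j(t)\le M^{L\varepsilon+o(1)}\xi_j(s)$.
\item Let $j\ge k$ and $\varepsilon\log M\le t\le T$. Then (\ref{ahead}) and (\ref{depth}) give $\xi_j(t)\le\xi_k(t)\le M^{-\delta\varepsilon+o(1)}$.
\end{itemize}
So Lemma \ref{lem:track} applies. We use it to describe the population at time $T$.

First, all strategies above $k$ are extinct. To see this, let $i$ attain the maximum in (\ref{Dk}), so that $\kappa\log M\le\tau_i\le T$. By (\ref{ahead}) and Lemma \ref{lem:Mk},
\[
\sum_{j>k}\xi_j(\tau_i)\le Ce^{-\delta\tau_i}\xi_k(\tau_i)\le M^{-1+2\varepsilon-\kappa+o(1)} .
\]
This is $o(1/M)$ for small $\varepsilon$, and Lemma \ref{lem:track}(i) gives extinction with high probability.

Second, (\ref{old}) gives $\sum_{j\le k-2}\xi_j(T)\le M^{-\kappa}$. Hence $\sum_{j\le k-2}x_j(T)\le M^{-\kappa/2}$ with high probability.

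Third, (\ref{depth}) and Lemma \ref{lem:Mk} give $\xi_k\ge M^{-1/4}$ on $[T,t_k]$, so $M_k=I_k(T)+o(M)$. Also $X_k(0)\ge Me^{-C(k+1)}\to\infty$. By Lemma \ref{lem:track}(ii), $X_k(T)=0$ with probability $e^{-M/M_k}+o(1)$, while $0<X_k(T)<\sqrt M$ has probability $o(1)$.

Now apply the Markov property at time $T$ and Lemma \ref{lem:last}. Take $m=k-1$ if $X_k(T)=0$, and $m=k$ otherwise. We get
\begin{equation}\label{two}
\PP(W=k-1)=e^{-M/M_k}+o(1),\qquad\PP(W=k)=1-e^{-M/M_k}+o(1).
\end{equation}
For $j<k$, Lemma \ref{lem:Mk} gives $M_j\le M^{1-2\varepsilon+o(1)}$. For $j>k$, the same lemma and (\ref{gap}) give $M_j\ge M^{1+\kappa}$ if $\varepsilon$ is small. Together with (\ref{two}), these bounds prove (\ref{law}).

\emph{Case 2: $D_n<(1-2\varepsilon)\log M$.} Then $\Lambda_n\le C\log M$. Put $T=\tau_n+(2/\delta)\log M$. Condition (\ref{noreturn}) holds for $j<n$ as in Case 1. It holds for $j=n$ because $\xi_n\ge M^{-1+2\varepsilon-o(1)}$ at all times.

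By (\ref{old}), $\sum_{j<n}\xi_j(T)\le M^{-2+o(1)}$. So Lemma \ref{lem:track}(i) gives $W=n$ with high probability. Every $M_k$ is at most $M^{1-2\varepsilon+o(1)}$, so (\ref{law}) holds.

The remaining claims follow from (\ref{two}) and from the fact that $\Lambda_n\le\kappa\log M$ implies Case 2. \qed

\subsection{Doubly exponential populations suffice}

The next result does not assume a ladder structure.

\begin{proposition}\label{prop:general}
Consider any games with $n\ge1$ and any imitation rules satisfying (\ref{rule}). Suppose that there are sets $\{0,\dots,n\}=S_0\supset\dots\supset S_r=\{w\}$ with the following property. For each $i\in S_l\setminus S_{l+1}$ there is a $j$ such that $\pi_j-\pi_i$ is $L$-Lipschitz and is at least $\delta$ on the states supported by $S_l$. Let $\mu>0$ be the smallest initial frequency. If
\[
Q\,(2L/\delta)^r\log(1/\mu)=o(\log M),
\]
then $W=w$ with high probability.
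\end{proposition}

\begin{proof}
Let $h_l=\sum_{i\notin S_l}\xi_i$ and $V_l=\int_0^\infty h_l$, so that $V_0=0$. For $i$ and $j$ as in the statement, $\frac d{dt}\log(\xi_j/\xi_i)\ge\delta-2Lh_l$. There are at most $1/\mu$ strategies and $V_l$ is nondecreasing in $l$, so
\[
h_{l+1}(t)\le\min\{1,\ \mu^{-2}e^{2LV_l-\delta t}\}.
\]
Thus $V_{l+1}\le(2LV_l+2\log(1/\mu)+1)/\delta$. It follows that $V_r\le C(2L/\delta)^r\log(1/\mu)$ and $QV_r=o(\log M)$.

We have $\mathcal G\le2Qh_r$. Since $\xi\to\mathbf e_w$, all growth rates at $\mathbf e_w$ are nonpositive, so $g_j(\xi)\le6Qh_r$. Hence $\xi_j(t)\le M^{o(1)}\xi_j(s)$ for $s\le t$, which gives (\ref{noreturn}) with $\varepsilon=1/3$. At $T=(2/\delta)\log M$ we have $h_r(T)\le M^{-2+o(1)}$, and Lemma \ref{lem:track}(i) finishes the proof.
\end{proof}

If $Q$ and $1/\mu$ are at most exponential in $r$, the condition holds as $M\to\infty$ once $M\ge\exp(C^r)$ for a large enough $C$. The tower under (I), with the rule of \cite{IF}, is such a game with $r=n$. Corollary \ref{cor} therefore shows that the double exponential cannot be lowered.

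\subsection{The scaling function for a single institution}

We return to the game and imitation rule of \cite{IF}, so that $n=2$. Write $(z,x,y)=(\xi_0,\xi_1,\xi_2)$ for the frequencies of punishers, cooperators and defectors. The function $f(z)=\pi_2-\pi_0=c+\Gamma(z)-\beta H(z)$ is strictly decreasing and, under (\ref{regime}), has a root $z^*\in(0,1)$. Put
\[
\nu=\frac{\beta-c-\gamma\zeta}{\gamma\zeta-\alpha\beta}=-\frac{f(1)}{a_0}.
\]
In this subsection, constants may depend on all fixed parameters.

\begin{proposition}\label{prop:three}
Assume (\ref{regime}) and $\nu>1$. Fix $z_0\in(z^*,1)$ and $\theta\in(0,1/2)$. There is a constant $\chi\in(0,\infty)$ such that, if $z(0)\to z_0$ and $M^{-1+\theta}\le x(0)\le M^{-\theta}$, the cooperators fixate with probability
\[
\exp\big(-\chi Mx(0)^\nu\big)+o(1).
\]
The defectors fixate with the complementary probability, up to $o(1)$.
\end{proposition}

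\begin{proof}
Let $\rho=\log(x/z)$ and $\psi=\log(y/z)$. Then $z=1/(1+e^\rho+e^\psi)$, $\dot\psi=f(z)$ and $\dot\rho=\varphi_0(z)\in[a_0,\gamma]$. We may thus use $\rho$ as a clock. The quantity $Y=\psi+\nu(\rho-\log x(0))$ satisfies
\[
\frac{dY}{d\rho}=\frac{f(z)}{\varphi_0(z)}+\nu=O(1-z).
\]
Let $R$ be large and fixed. While $\rho\le-R$, the variable $\psi$ decreases and $z\ge z^*+\kappa$. Hence $\dot\psi\le-\kappa$ and $\dot y/y\le-\kappa$ there. It follows that $Y$ varies by $O(e^{-\kappa t}+e^{-R})$ between a fixed time $t$ and the moment when $\rho=-R$.

On bounded time intervals, $(\rho-\log x(0),\psi)$ converges as $M\to\infty$, by continuous dependence on parameters. On bounded intervals of $\rho$, the quantity $Y$ is therefore bounded, so $\psi\to-\infty$ and $z\to1/(1+e^\rho)$. Taking $t$ and $R$ large shows that $Y$ converges as a function of $\rho$. Thus $y/x(0)^\nu=ze^{Y-\nu\rho}$ converges locally uniformly to a positive function $\hat y(\rho)$.

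Once $\rho\ge R$, we have $\dot y/y\ge\kappa$ while $y$ is small, because $g_2(\mathbf e_1)=c$. Let $T$ be the first time in this stage at which $y=M^{-\theta/5}$. On $[0,T]$ we have $x(0)^\nu/y\le Ce^{-\kappa|\rho|}$. Dominated convergence gives
\[
x(0)^\nu I_2(T)\longrightarrow\frac1\chi:=\int_{-\infty}^\infty\frac{B_2}{\varphi_0\,\hat y}\,d\rho,
\]
where $B_2$ and $\varphi_0$ are evaluated on the edge $y=0$. The integral is positive because $B_2\ge g_2>0$ near $\mathbf e_1$.

We check the hypotheses of Lemma \ref{lem:track}. The exponential bounds above give $\int_0^T\mathcal G\le C$. For $s\le t\le T$ we have $x(t)\ge\kappa x(0)$, $z(t)\le Cz(s)$ and $y(t)\le\max\{y(s),M^{-\theta/5}\}$. These bounds give (\ref{noreturn}).

Finally, $y$ needs a time of at least $\kappa\log M$ to grow from $O(M^{-\theta})$ to $M^{-\theta/5}$, so $z(T)\le M^{-\kappa}$. Apply Lemma \ref{lem:track}, and then Lemma \ref{lem:last} with $m=1$ or $m=2$.
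\end{proof}

The simulations in \cite{IF} use $\zeta=0.2$, $\alpha=0.05$, $\gamma=1.5$, $\beta=3$ and $c=1$, which gives $\nu=34/3$. The transition therefore occurs at $x(0)\asymp M^{-3/34}$. This confirms that the cooperators fixate when $x(0)=0.2M^{-0.15}$ and $z(0)=0.5$, as reported there. The exponent $0.15$, fitted for $M\le2\times10^4$, is however not the asymptotic threshold exponent.

\section{Discussion}\label{sec:disc}

The regress argument assumes that each kind of free rider is still available when its turn comes. Under imitation, a free rider is fined for as long as the institution above it lasts, and it needs a proportional time to recover. The waiting times therefore grow geometrically. After about $\log\log M/\log\lambda$ steps they are of order $\log M$, which is long enough for the next free rider to disappear. The upper institutions are abandoned, but before that they remove the strategies that would have undermined the lower ones.

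The number of steps depends, up to an additive constant, only on $\lambda$. For the parameters of \cite{IF} we have $\lambda=19$, so asymptotically each added institution raises the largest protected population size to the nineteenth power. Cost sharing enters through $\zeta$, and a smaller quorum fraction increases $\lambda$. For the prisoner's dilemma with payoffs $5,3,1,0$ and for the traveler's dilemma with $\mathsf B=2$, we have $\lambda=2$. In the traveler's dilemma the coefficient $1/\log\lambda$ grows with $\mathsf B$, although the equilibrium does not depend on $\mathsf B$. Experiments show a dependence in the same direction \cite{Capra}.

The results have limits. They are asymptotic in $M$, and we have not computed the additive constants. They concern nested or threshold strategies only. For the tower, condition (I) makes compliance common at the start, so we explain how institutions persist and not how they arise. Most importantly, there is no mutation. If $W<n$, the final population can be invaded by strategy $W+1$, and models with recurrent mutation can select the backward induction outcome in the long run \cite{Hart}. What Theorem \ref{thm:main} shows is that imitation alone carries out only of order $\log\log M$ steps, even when every strategy is present initially. Any further step requires a lost strategy to be invented again.

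\appendix

\section{Uniform initial frequencies}\label{app}

Assume (U). We first show that
\begin{equation}\label{unif}
\sum_jj\,\xi_j(t)\le C/t,\qquad\xi_0(t)\ge\kappa/n\qquad(0<t\le1).
\end{equation}
Let $U_l(t)=\int_0^tF_l$ as before, and put $P_j(t)=b\sum_{l\le j-2}U_l(t)$. Summing $\dot\rho_l=a\xi_l+a'\xi_{l+1}-bF_{l-1}$ over $l<j$ gives
\[
\xi_j(t)\asymp\xi_0(t)\,e^{-P_j(t)}\qquad(t\le1).
\]
The sequence $P_j$ is convex in $j$ and nondecreasing in $j$ and $t$, with $P_0=P_1=0$. Let $m=m(t)\ge1$ be the largest $j\le n$ with $P_j(t)\le1$. By convexity, $P_j\ge j/(m+1)$ for $j>m$. Hence $\xi_0\asymp1/m$ and $\sum_jj\xi_j\le Cm$.

For $s\le t$ and $j\le m(t)$ we have $\xi_j(s)\ge\kappa\xi_0(s)$. So $U_l(t)\ge\kappa(l+1)U_0(t)$ for $l\le m$, and
\[
1\ge P_m\ge\kappa m(m-1)U_0 .
\]
Since also $U_0\le1$, we get $m^2U_0\le C$. Therefore $\dot U_0=\xi_0\ge\kappa\sqrt{U_0}$. As $U_0>0$ for $t>0$, this yields $U_0(t)\ge\kappa t^2$ and $m\le C/t$, which proves (\ref{unif}).

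By (\ref{unif}) and $|\dot\rho_j|\le L$, the state $\xi(1)$ satisfies (I) with a larger constant. Apply Section \ref{sec:rep} to the orbit $\xi(1+\cdot)$, add $1$ to $\tau_1,\dots,\tau_n$, and let phase $0$ be $[0,1)$. On this extra interval, (\ref{unif}) gives
\[
\int_0^1G\le\int_0^1\min\{n,C/t\}\,dt\le C\log(n+1),\qquad-\log\xi_j\le\log n+C(j+1).
\]
So the estimates of Proposition \ref{prop:orbit} and Lemma \ref{lem:Mk} hold, with $O(\log(n+1))$ added to the upper bounds on $\int G$, $-\log\xi_k$ and $\log M_k$. The one exception is that $t_k<\tau_k=1$ is possible for $k\le J$. In that case $1\le M_k\le CnQ$, so the bounds on $\log M_k$ still hold.

Since $\log(n+1)=o(\log M)$, the added terms are absorbed in the factors $M^{o(1)}$ in the proof of Theorem \ref{thm:main}. Also $X_k(0)\ge M/(L(n+1))\to\infty$. That proof therefore applies under (U).

\end{document}
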